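# The Price of Unknown Covariances in Collaborative Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Several clients hold Gaussian samples with the same mean in $\mathbb R^d$ and with different covariance matrices. If the matrices are known, inverse-covariance weighting has risk $d$ under the invariant quadratic loss. If they are unknown, the usual practice is to plug in sample covariances. Loh (1991) gave numerical evidence that this practice can be improved, but the best achievable risk has, to our knowledge, remained undetermined. We determine it up to an additive constant in the effective sample size. For $n\ge2$ clients with $m\ge d+13$ samples each, the minimax risk equals
$$\frac{d\,(m-2)}{m-d+d/n-c}\qquad\text{for some } c=c(n,d,m)\in[1,13].$$
An analogous formula holds for unequal sample sizes. The upper bound comes from an unbiased estimator that interpolates between the clients' local losses and tunes each client's collaboration level from the data. The lower bound holds for all estimators. Tuning is necessary: for two clients and $m=d+13$, our estimator has risk at most $2d+22$, whereas every fixed choice of levels, including the plug-in rule, has worst-case risk $\Omega(d^2)$.

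## 1 Introduction

Combining independent estimates of one quantity is a basic task in meta-analysis, sensor fusion and one-shot federated learning. Each source, which we call a *client*, reports a local mean and an estimate of its covariance. A server then weights the means by the inverses of the reported covariances. This is the rule of Graybill and Deal (1959), also known as feasible generalized least squares. It is efficient when the local sample sizes grow and everything else stays fixed.

**Unknown covariances.** The situation changes when the dimension is comparable to the local sample size. A sample covariance then has eigenvalues that are much too small, so an honest client claims high precision in directions selected by noise. Loh (1991) studied this problem for two clients, under a loss that measures error relative to the oracle that knows the covariances. He proposed an alternative to the plug-in rule. Its risk was not available in closed form, and he evaluated it by simulation. The later extension by Tsukuma and Konno (2002) also relies on simulation. This leaves the following question: *how close to the oracle can any estimator come, uniformly over the covariances?*

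**Fine-tuned collaboration.** Our approach is related to an idea of Allouah et al. (2024), developed for federated learning with adversarial clients. They minimize an interpolation of local losses and tune the interpolation weight. In their analysis of mean estimation, using an unreliable aggregate at level $\alpha$ contributes a term proportional to $\alpha^2(1+\kappa)-2\alpha$ to the error bound, where $\kappa$ measures the damage that adversaries can cause. For homogeneous clients, the best level is therefore $1/(1+\kappa)$.

We show that the same trade-off governs an honest client whose covariance is estimated. There is one new difficulty. The relevant $\kappa$ depends on how many directions the client controls in the final estimate, and this number depends in turn on the levels of all clients.

### 1.1 Problem Setting

There are $n\ge2$ clients with independent datasets. Client $i$ holds $m_i$ i.i.d. samples $y_i^{(1)},\dots,y_i^{(m_i)}$ from $\mathcal N(\mu,\Sigma_i)$. The mean $\mu\in\mathbb R^d$ and the matrices $\Sigma_i\succ0$ are unknown and unrestricted. Write
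$$x_i=\frac1{m_i}\sum_l y_i^{(l)},\qquad S_i=\frac1{m_i}\sum_l (y_i^{(l)}-x_i)(y_i^{(l)}-x_i)^\top,\qquad V_i=\frac{\Sigma_i}{m_i},\qquad W_i=V_i^{-1}.$$
Then $x_i\sim\mathcal N(\mu,V_i)$, the matrix $S_i$ has the Wishart law $\mathcal W_d(m_i-1,V_i)$, and all these statistics are independent. We use the loss of Loh (1991), extended to $n$ clients. The risk and the minimax risk are
$$\mathcal R(\hat\mu)=\mathbb E\Big[(\hat\mu-\mu)^\top\Big(\sum_{i=1}^nW_i\Big)(\hat\mu-\mu)\Big],\qquad \mathcal R^*=\inf_{\hat\mu}\ \sup_{\mu,\Sigma_1,\dots,\Sigma_n}\mathcal R(\hat\mu).\tag{1}$$
The infimum is over all estimators based on the raw samples, including biased and randomized ones. The oracle $(\sum_iW_i)^{-1}\sum_iW_ix_i$ has risk $d$.

When $m_i>d$, the local loss of client $i$ is $\mathcal L_i(\theta)=(x_i-\theta)^\top S_i^{-1}(x_i-\theta)$. Given *collaboration levels* $\lambda\in(0,\infty)^n$, the interpolated loss $\sum_i\lambda_i\mathcal L_i$ is minimized by
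$$\theta^\lambda=\sum_{i=1}^nA_ix_i,\qquad\text{where}\quad P=\sum_{i=1}^n\lambda_iS_i^{-1},\quad A_i=\lambda_iP^{-1}S_i^{-1}.\tag{2}$$
The plug-in rule corresponds to $\lambda_i=m_i-1$.

### 1.2 Contributions

Let $\mathcal T$ be the set of vectors of $n$ nonnegative integers that sum to $d$, and define
$$B(c)=\max_{\tau\in\mathcal T}\ \sum_{i:\,\tau_i\ge1}\frac{\tau_i\,(m_i-2)}{m_i-d+\tau_i-c}.\tag{3}$$
Our main result is that, whenever every $m_i\ge d+13$,
$$B(2)\le\mathcal R^*\le B(13).$$
These bounds hold in finite samples, for every dimension and every number of clients. The upper bound is attained by an explicit unbiased estimator that uses only the reports $(x_i,S_i)$.

The same estimator is within a universal constant factor of minimax as soon as every $m_i\ge d+7$. Some such condition is needed: for $d\ge2$, the minimax risk is infinite if any $m_i\le d+1$. We also prove that deterministic levels can be suboptimal by a factor of order $d$.

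### 1.3 Paper Outline

Section 2 examines fixed collaboration levels and shows why they are insufficient. Section 3 gives the estimator, its risk bound and the lower bound. Appendix A discusses earlier work, Appendix B collects standard facts, and Appendix C contains all proofs.

## 2 Warm-up: Fixed Collaboration Levels

### 2.1 On the Effect of an Estimated Covariance

Suppose that the server already has an estimate $x_0\sim\mathcal N(\mu,V_0)$ with known $V_0$. It receives one independent report $(x,S)$, based on $m$ samples, whose true precision is $W$. The matrix $\widehat W=(m-d-2)S^{-1}$ is unbiased for $W$. Consider moving toward the report at level $\alpha$:
$$\theta_\alpha=x_0+\alpha V_0\widehat W(x-x_0).$$

**Proposition 1.** *Let $m\ge d+5$ and $1+\kappa=\frac{(m-2)(m-d-2)}{(m-d-1)(m-d-4)}$. Then*
$$\operatorname{Cov}(\theta_\alpha)=V_0+\big(\alpha^2(1+\kappa)-2\alpha\big)V_0WV_0+\alpha^2\,V_0\,\mathbb E[\widehat WV_0\widehat W]\,V_0 .$$

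**Interpretation.** The last term is quadratic in $W$, so it is negligible for a client with little influence. The middle term contains the quadratic of Allouah et al. (2024), which is minimized at $\alpha=1/(1+\kappa)$. In the notation of (2), such a client should receive the level
$$\lambda=\frac{m-d-2}{1+\kappa}=\frac{(m-d-1)(m-d-4)}{m-2}\approx\frac{(m-d)^2}{m}.\tag{4}$$
This can be far below the plug-in level $m-1$.

### 2.2 On the Limits of Fixed Levels

If the clients have equal sample sizes, discounting all of them by (4) leaves $\theta^\lambda$ unchanged. The next result shows that no other deterministic choice solves the problem.

**Proposition 2.** *Let $m_i=m$ for all $i$, with $d+2\le m\le2d+1$. For every deterministic $\lambda\in(0,\infty)^n$,*
$$\sup_{\mu,\Sigma_1,\dots,\Sigma_n}\mathcal R(\theta^\lambda)\ \ge\ \frac{(m-1)^2}{36\,(m-d-1)}.$$

**Interpretation.** The proof suggests how to repair (4). Suppose that a client matters in $t$ directions and that other clients determine the remaining $d-t$. Formula (2) implicitly regresses this client's data on those $d-t$ directions. The regression deflates its reported variance by a factor of about $(m-d+t)/m$, and it inflates its actual variance by the reciprocal factor. The level should therefore be
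$$\lambda\approx\frac{(m-d+t)^2}{m}.\tag{5}$$
We use (5) only as a guide to the construction below.

## 3 Data-Driven Collaboration Levels

The influence of client $i$ is naturally measured by $t_i=\operatorname{tr}A_i$. These numbers are nonnegative and sum to $d$. Since they depend on $\lambda$, relation (5) is a fixed-point equation. We avoid solving it by averaging over the levels.

The analysis has two parts. We first bound the covariance of the estimator by the expectation of an observable matrix. We then compare that matrix with the true precisions. Throughout Sections 3.1 and 3.2, we assume that $m_i\ge d+7$ for all $i$.

### 3.1 Algorithm & Covariance Bound

---

**Algorithm 1: Aggregation with fine-tuned levels**

**Input:** the reports $(x_i,S_i)$ and the sample sizes $m_i$.

1. Set $k_i=m_i-d-6$. Let $\pi_i$ be the law of $s^2/(m_i-2)$, where $s>0$ has density proportional to $s^{2k_i-1}e^{-2s}$. Let $\pi=\pi_1\otimes\dots\otimes\pi_n$.
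2. For a function $f$ of the levels, define
$$\langle f\rangle=\frac{\int f(\lambda)\det P\ \pi(d\lambda)}{\int\det P\ \pi(d\lambda)}.$$
3. Return $\hat\mu=\langle\theta^\lambda\rangle=\sum_i\langle A_i\rangle x_i$.

---

To see how this implements (5), write each $S_i^{-1}$ as a sum of positive semidefinite rank-one matrices. The Cauchy–Binet formula gives
$$\det P=\sum_{\tau\in\mathcal T}D_\tau\prod_i\lambda_i^{\tau_i},\qquad D_\tau=D_\tau(S_1,\dots,S_n)\ge0 .$$
Let $b_i(j)=\int\lambda_i^{\,j}\,d\pi_i$. The moments of the gamma distribution give
$$\frac{b_i(j)}{b_i(j-1)}=\frac{(k_i+j-\frac12)(k_i+j-1)}{m_i-2}\qquad(j\ge1).\tag{6}$$
Define a probability distribution on $\mathcal T$ by
$$p_\tau\ \propto\ D_\tau\prod_ib_i(\tau_i).\tag{7}$$
The distribution in Step 2 is then a mixture. One first draws an allocation $\tau\sim p$ of the $d$ dimensions among the clients. One then draws each $\lambda_i$ from the law proportional to $\lambda_i^{\tau_i}\pi_i(d\lambda_i)$. By (6), this law has mean about $(m_i-d+\tau_i)^2/m_i$.

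**On computing the estimator.** Both integrands defining $\hat\mu$ are polynomials of degree $d$ in $\lambda$. For fixed $n$, interpolation and (6) therefore give $\hat\mu$ in a number of arithmetic operations polynomial in $d$.

For $n=2$ there is a simple formula. Let $f_1,\dots,f_d$ be the eigenvalues of $S_2S_1^{-1}$, and let $e_j$ be the elementary symmetric polynomials. The matrix $\langle A_1\rangle$ multiplies the $l$-th eigenvector of $S_2S_1^{-1}$ by
$$\frac{f_l\sum_{j=1}^d e_{j-1}(f_{-l})\,b_1(j)\,b_2(d-j)}{\sum_{j=0}^d e_j(f)\,b_1(j)\,b_2(d-j)},$$
where $f_{-l}$ omits $f_l$.

**Lemma 1.** *For every $v\in\mathbb R^d$ and all $\mu,\Sigma_1,\dots,\Sigma_n$,*
$$\mathbb E\big[(v^\top(\hat\mu-\mu))^2\big]\le\mathbb E\big[v^\top\langle P^{-1}\rangle v\big].$$

Thus the observable matrix $\langle P^{-1}\rangle$ is, in expectation, a conservative estimate of the covariance of $\hat\mu$ in every direction.

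### 3.2 Risk Bound & Effect of Collaboration

Set $\phi_i(0)=0$ and, for integers $j\ge1$,
$$\phi_i(j)=\frac{j\,(m_i-2)\,(m_i-d+j-1)}{(m_i-d+j-\frac{13}2)(m_i-d+j-7)} .$$

**Lemma 2.** *For every client $i$, with $p$ as in (7),*
$$\mathbb E\operatorname{tr}\big(W_i\langle P^{-1}\rangle\big)\le\mathbb E\sum_{\tau\in\mathcal T}p_\tau\,\phi_i(\tau_i).$$

The distribution $p$ is the same for all clients, so these bounds can be added under the constraint $\sum_i\tau_i=d$.

**Theorem 1.** *Suppose that every $m_i\ge d+7$. The output of Algorithm 1 is unbiased, and for all $\mu,\Sigma_1,\dots,\Sigma_n$,*
$$\mathcal R(\hat\mu)\le\max_{\tau\in\mathcal T}\sum_{i=1}^n\phi_i(\tau_i)\le28\,B(2).$$
*If every $m_i\ge d+13$, then also $\mathcal R(\hat\mu)\le B(13)$, and each client $i$ satisfies*
$$\mathbb E\big[(\hat\mu-\mu)^\top W_i(\hat\mu-\mu)\big]\le d\,\frac{m_i-2}{m_i-13}.$$

**Interpretation.** The last inequality is a guarantee for each individual client. The local mean $x_i$ has error exactly $d$ in the norm defined by $W_i$. Collaboration can increase this error by a factor of at most $1+11/(m_i-13)$, however many other clients there are and however noisy their data.

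### 3.3 Tightness of the Bound

**Theorem 2.** *If every $m_i\ge d+2$, then $\mathcal R^*\ge B(2)$. If $d\ge2$ and some $m_i\le d+1$, then $\mathcal R^*=\infty$.*

**Corollary 1.** *If $m_i=m\ge d+13$ for all $i$, then*
$$\frac{d\,(m-2)}{m-d+d/n-1}\ \le\ \mathcal R^*\ \le\ \frac{d\,(m-2)}{m-d+d/n-13},$$
*and Algorithm 1 satisfies the upper bound.*

**Interpretation.** Compared with the oracle, each client loses $d(1-1/n)+O(1)$ of its $m$ samples. In particular, suppose that $d\to\infty$ and $d/m\to\gamma\in[0,1]$, with $n$ fixed and $m\ge d+13$. Then
$$\frac{\mathcal R^*}{d}\longrightarrow\frac1{1-\gamma(1-1/n)} .$$
In Loh's two-client problem the limit is $2/(2-\gamma)$. It stays bounded even at $\gamma=1$, where the sample covariances are very badly conditioned. For $n=2$ and $m=d+13$, Algorithm 1 has risk at most $2d+22$. By Proposition 2, the plug-in rule then has worst-case risk at least $(d+12)^2/432$.

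## 4 Conclusion & Future Work

We have determined the minimax risk of estimating a common Gaussian mean with unknown covariances, up to an additive constant in each client's effective sample size. The estimator discounts each client according to the number of directions it controls, and a determinantal average makes this discount self-consistent.

Several questions remain. We have not identified the exact value of $c$, and our bounds do not match when the smallest sample size lies between $d+2$ and $d+6$. Our comparison with the plug-in rule concerns worst-case risk, and we do not claim an improvement at every parameter value. We also do not know how to compute Algorithm 1 in time polynomial in both $n$ and $d$. Finally, it would be useful to handle estimated covariances and adversarial reports together.

## Appendix A: Related Work

**Estimating a common mean.** In one dimension, Neyman and Scott (1948) showed that reweighting the local likelihoods can improve asymptotic efficiency when there are many small samples. Graybill and Deal (1959) and Brown and Cohen (1974) studied when a combined estimator improves on a local mean, the latter by damping the correction. Kubokawa (1987) constructed admissible minimax estimators for a loss normalized by the variance of one population. That criterion compares an estimator with one client, whereas (1) compares it with the oracle.

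In higher dimensions, Chiou and Cohen (1985) showed that the plug-in rule does not dominate the local means in the covariance order. George (1991) treated covariances proportional to the identity. The closest works to ours are Loh (1991) and Tsukuma and Konno (2002), who use unbiased risk estimates to design alternatives and assess them by simulation. Kurata and Kariya (1996) bound the covariance of given feasible least squares rules. Guerre and Wang (2026) study the asymptotic effect of estimated weights as the number of groups grows. Dobriban and Sheng (2021) find a loss of about $d$ samples per machine in the different problem of averaging local regressions.

**Origins of the techniques.** Weighted empirical losses appear in Ben-David et al. (2010). The tuning principle of Section 2 parallels that of Allouah et al. (2024), whose mean estimation analysis assumes a common variance.

Determinant weights were used by Dereziński and Mahoney (2019) to remove inversion bias. Leung and Barron (2006) showed that averaging estimators, rather than selecting one, can preserve exact risk identities. Our proof of Lemma 1 uses a rotation-invariant leave-one-out formula in the spirit of Golub et al. (1979). Lemma 2 uses the Stein–Haff identity (Haff, 1979), as Loh did. The last step of Theorem 2 is the standard Bayesian lower bound for least squares; see Mourtada (2022).

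The new ingredients are the determinantal distribution over collaboration levels, the two inequalities that it satisfies, and the matching allocation of dimensions among clients in the lower bound.

## Appendix B: Definitions and Standard Facts

The law $\mathcal W_d(\nu,V)$ is that of $\sum_{l=1}^\nu z_lz_l^\top$ for i.i.d. $z_l\sim\mathcal N(0,V)$. Let $S$ have this law, with $\nu\ge d$.

**Fact 1** (inverse moments; Haff, 1979). If $\nu>d+1$, then $\mathbb E S^{-1}=V^{-1}/(\nu-d-1)$. If $\nu>d+3$, then
$$\mathbb E[S^{-1}VS^{-1}]=\frac{\nu-1}{(\nu-d)(\nu-d-1)(\nu-d-3)}\,V^{-1}.$$

**Fact 2** (Schur complements; Muirhead, 1982, Theorem 3.2.10). Split the coordinates into blocks $E$ and $F$, and suppose that $V=\operatorname{diag}(V_E,V_F)$. Then $S_{EE}-S_{EF}S_{FF}^{-1}S_{FE}$ has law $\mathcal W_{|E|}(\nu-|F|,V_E)$ and is independent of $(S_{EF},S_{FF})$. For a fixed vector $w$, conditionally on $S_{FF}$,
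$$S_{EF}S_{FF}^{-1}w\sim\mathcal N\big(0,(w^\top S_{FF}^{-1}w)V_E\big).$$

**Fact 3** (Anderson, 1955). Let $g$ be a centered Gaussian vector, and let $f\ge0$ have symmetric convex sublevel sets. Then $\mathbb Ef(g+w)\ge\mathbb Ef(g)$ for every fixed $w$.

## Appendix C: Proofs

### C.1 Proof of Proposition 1

We have
$$\theta_\alpha-\mu=(I-\alpha V_0\widehat W)(x_0-\mu)+\alpha V_0\widehat W(x-\mu).$$
Given $S$, the two terms are independent and centered. Fact 1 with $\nu=m-1$ gives $\mathbb E\widehat W=W$ and $\mathbb E[\widehat WW^{-1}\widehat W]=(1+\kappa)W$. The first term therefore has covariance $V_0-2\alpha V_0WV_0+\alpha^2V_0\mathbb E[\widehat WV_0\widehat W]V_0$. The second has covariance $\alpha^2(1+\kappa)V_0WV_0$. Adding them proves the claim. ∎

### C.2 Proof of Proposition 2

Let $\nu=m-1$ and $\ell=\nu-d$, so that $1\le\ell\le d$ and $\nu\ge2\ell$. Relabel the clients so that $\lambda_1\ge\lambda_2$, and put $\sigma^2=\lambda_1\nu/(2\lambda_2\ell)$. Split the coordinates into a block $E$ of size $\ell$ and its complement $F$, which may be empty. Take $\mu=0$ and
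$$V_1=\operatorname{diag}(\sigma^2I_E,I_F),\qquad V_2=\operatorname{diag}(I_E,\varepsilon^2I_F),\qquad V_i=\varepsilon^{-2}I\quad(i\ge3).$$
Generate the data for all $\varepsilon$ from the same standard Gaussian variables.

**Passing to the limit.** Write $\theta=(\theta_E,\varepsilon\theta'_F)$. As a function of $(\theta_E,\theta_F')$, the loss $\mathcal L_2$ is a strictly convex quadratic that does not depend on $\varepsilon$. As $\varepsilon\to0$, the loss $\mathcal L_1$ converges coefficientwise to $\mathcal L_1(\theta_E,0)$, and the losses of the other clients converge to constants. Hence the minimizer converges almost surely.

Define
$$u=x_{1,E}-S_{1,EF}S_{1,FF}^{-1}x_{1,F},\qquad U=S_{1,EE}-S_{1,EF}S_{1,FF}^{-1}S_{1,FE},\qquad T=S_{2,EE}.$$
After minimizing over $\theta_F'$, the limiting objective equals, up to a constant,
$$\lambda_1(u-\theta_E)^\top U^{-1}(u-\theta_E)+\lambda_2(x_{2,E}-\theta_E)^\top T^{-1}(x_{2,E}-\theta_E).$$
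Therefore $\theta^\lambda_E\to Au+(I-A)x_{2,E}$, where $A=T\big(\tfrac{\lambda_2}{\lambda_1}U+T\big)^{-1}$.

**Bounding the limit.** By Fact 2, the variables $u,U,T,x_{2,E}$ are independent, with $U\sim\mathcal W_\ell(2\ell,\sigma^2I)$ and $T\sim\mathcal W_\ell(\nu,I)$. Facts 1 and 2 give
$$\mathbb E[uu^\top]=\sigma^2\Big(1+\frac{d-\ell}{2\ell-1}\Big)I=\sigma^2\frac{\nu-1}{2\ell-1}I\succeq\frac{\nu^2}{4\ell^2}I .$$
The loss in (1) is at least $\|\theta^\lambda_E\|^2$, because of the term $W_2$. By Fatou's lemma,
$$\sup\mathcal R(\theta^\lambda)\ge\mathbb E\|Au\|^2\ge\frac{\nu^2}{4\ell^2}\,\mathbb E\operatorname{tr}(AA^\top)\ge\frac{\nu^2}{4\ell^3}(\mathbb E\operatorname{tr}A)^2 .$$
The function $U\mapsto\operatorname{tr}A$ is convex, and $\mathbb E[\tfrac{\lambda_2}{\lambda_1}U]=\nu I$. Apply Jensen's inequality, then Cauchy–Schwarz over the eigenvalues of $T$, and use $\mathbb E\operatorname{tr}T^2=\ell\nu(\nu+\ell+1)$:
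$$\mathbb E\operatorname{tr}A\ge\mathbb E\operatorname{tr}\big(T(\nu I+T)^{-1}\big)\ge\frac{(\mathbb E\operatorname{tr}T)^2}{\mathbb E\operatorname{tr}(\nu T+T^2)}=\frac{\ell\nu}{2\nu+\ell+1}\ge\frac\ell3 .$$
The worst-case risk is thus at least $\nu^2/(36\ell)$. ∎

### C.3 Proof of Lemma 1

We first prove two inequalities for averages over the sphere.

**Lemma 3.** *Let $M,N$ be symmetric $m\times m$ matrices with $0\prec M\preceq I$ and $0\prec N\preceq I$. Suppose that $h:=\operatorname{tr}M-4>0$. Let $\omega$ be uniform on the unit sphere, let $g\sim\mathcal N(0,I_m)$, and put $J=\mathbb E[1/(g^\top Ng)]$. For every $r\in\mathbb R^m$,*
$$\mathbb E\,\frac{(\omega^\top r)^2}{(\omega^\top M\omega)(\omega^\top N\omega)}\le\frac{(m-2)J\|r\|^2}{h},\tag{8}$$
$$\mathbb E\,\frac{\|r\|^2\,\omega^\top M\omega-2(\omega^\top r)(\omega^\top Mr)}{\omega^\top N\omega}\ge J h\|r\|^2.\tag{9}$$

*Proof.* The assumptions imply $m\ge5$, so all the expectations below are finite. Define
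$$f_1(g)=\frac1{g^\top Ng},\qquad f_2(g)=\frac1{(g^\top Mg)(g^\top Ng)},\qquad C_j=\frac{\mathbb E[gg^\top f_j(g)]}{\mathbb Ef_j(g)} .$$
Since $1/a=\frac12\int_0^\infty e^{-ua/2}du$, each $f_j$ is a positive mixture of functions $e^{-g^\top Hg/2}$ with $H\succeq0$. Tilting the law of $g$ by such a function gives covariance $(I+H)^{-1}\preceq I$. Hence $0\preceq C_j\preceq I$.

The function $f_j$ is homogeneous of degree $-2j$, and $\|g\|$ is independent of $g/\|g\|$. Thus
$$\operatorname{tr}C_j=\frac{\mathbb E\|g\|^{2-2j}}{\mathbb E\|g\|^{-2j}}=m-2j.$$
It follows that
$$\operatorname{tr}(MC_j)=\operatorname{tr}C_j-\operatorname{tr}((I-M)C_j)\ge\operatorname{tr}M-2j.$$

For (8), note that $J=\mathbb E[(g^\top Mg)f_2]\ge h\,\mathbb Ef_2$. Therefore
$$\mathbb E[(g^\top r)^2f_2]\le\|r\|^2\,\mathbb Ef_2\le J\|r\|^2/h.$$
The integrand is homogeneous of degree $-2$, and $\mathbb E\|g\|^{-2}=1/(m-2)$. Replacing $g$ by $\omega$ thus multiplies its expectation by $m-2$.

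The integrand in (9) is homogeneous of degree zero, so its expectation is
$$J\big(\|r\|^2\operatorname{tr}(MC_1)-2r^\top C_1Mr\big)\ge J\|r\|^2(\operatorname{tr}M-2-2).\qquad∎$$

We now prove Lemma 1. Assume that $v\ne0$.

**Step 1: reduction to one client.** Put $z_i=x_i-\mu$ and $c_i=A_i^\top v=\lambda_iS_i^{-1}P^{-1}v$. We have $\sum_i\langle A_i\rangle=I$. The $z_i$ are independent and centered, and they are independent of the matrices $S_j$. By Jensen's inequality,
$$\mathbb E(v^\top(\hat\mu-\mu))^2=\sum_i\mathbb E\big(\langle c_i\rangle^\top z_i\big)^2\le\sum_i\mathbb E\big\langle(c_i^\top z_i)^2\big\rangle .$$
Moreover, $\sum_ic_i^\top S_ic_i/\lambda_i=v^\top P^{-1}v$. It therefore suffices to show, for each $i$, that
$$\mathbb E\big\langle(c_i^\top z_i)^2\big\rangle\le\mathbb E\big\langle c_i^\top S_ic_i/\lambda_i\big\rangle.\tag{10}$$

Fix $i$, condition on $(S_j)_{j\ne i}$, and drop the index $i$ from $m,k,S,V,z,c$. Let
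$$Q=\sum_{j\ne i}\lambda_jS_j^{-1},\qquad K=\lambda_iQ^{-1}.$$
Since $P=Q(S+K)S^{-1}$, we have
$$c=(S+K)^{-1}Kv,\qquad\det P=\frac{\det Q\,\det(S+K)}{\det S}.\tag{11}$$

**Step 2: a leave-one-out representation.** Let $Z$ be an $m\times d$ matrix with i.i.d. $\mathcal N(0,V)$ rows. Let $\omega$ be an independent uniform unit vector in $\mathbb R^m$. By rotation invariance, we may realize the pair $(z,S)$ as
$$z=Z^\top\omega,\qquad S=S_+-zz^\top,\qquad S_+=Z^\top Z.$$
Let $\langle\cdot\rangle_+$ denote the average of Algorithm 1 with $S$ replaced by $S_+$. Define
$$M=I-Z(S_++K)^{-1}Z^\top,\qquad r=Z(S_++K)^{-1}Kv,\qquad N=\langle M\rangle_+.$$
None of these depends on $\omega$, and $N$ does not depend on $\lambda$. We have $0\prec M\preceq I$ and $0\prec N\preceq I$. Setting $t=\operatorname{tr}((S_++K)^{-1}K)$, we also have
$$h:=\operatorname{tr}M-4=m-d-4+t=k+2+t>0 .$$

The matrix determinant lemma gives $\det(S+K)=\det(S_++K)\,\omega^\top M\omega$. By (11), every nonnegative $f$ thus satisfies
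$$\langle f\rangle=\frac{\langle f\cdot\omega^\top M\omega\rangle_+}{\omega^\top N\omega}.\tag{12}$$

Let $\rho=c^\top z=\omega^\top Zc$. From $(S_++K)c=Kv+\rho z$ we get $Zc=r+\rho(I-M)\omega$. Taking the inner product with $\omega$ gives
$$\rho=\frac{\omega^\top r}{\omega^\top M\omega}.$$
Furthermore,
$$c^\top Sc=\|Zc\|^2-\rho^2=\|Zc-\rho\omega\|^2=\|r-\rho M\omega\|^2\ge\|r\|^2-2\rho\,\omega^\top Mr .$$

Now apply (12), exchange the averages over $\omega$ and $\lambda$ by Tonelli's theorem, and use Lemma 3 for each $\lambda$. Conditionally on $Z$, we obtain
$$\mathbb E_\omega\langle\rho^2\rangle\le(m-2)J\Big\langle\frac{\|r\|^2}h\Big\rangle_+,\qquad \mathbb E_\omega\Big\langle\frac{c^\top Sc}{\lambda_i}\Big\rangle\ge J\Big\langle\frac{h\|r\|^2}{\lambda_i}\Big\rangle_+ .$$
The factor $J$ is the same in both bounds because it depends only on $N$. Write $\lambda_i=s^2/(m-2)$. Then (10) follows once we prove
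$$\big\langle\|r\|^2/h\big\rangle_+\le\big\langle h\|r\|^2/s^2\big\rangle_+.\tag{13}$$

**Step 3: averaging over the level.** Fix $(\lambda_j)_{j\ne i}$ and define
$$w(s)=\|r\|^2\det(S_++K)\,s^{2k-1}e^{-2s}.$$
By the definition of $\pi_i$, it suffices to show that $\int_0^\infty w/h\,ds\le\int_0^\infty wh/s^2\,ds$.

Let $q_1,\dots,q_d>0$ be the eigenvalues of $S_+^{1/2}QS_+^{1/2}$. Let $a_1,\dots,a_d$ be the coordinates of $S_+^{1/2}v$ in a corresponding orthonormal eigenbasis. Then
$$t=\sum_l\frac{\lambda_i}{\lambda_i+q_l},\qquad\|r\|^2=\sum_la_l^2\Big(\frac{\lambda_i}{\lambda_i+q_l}\Big)^2.$$
Hence $h$ is increasing in $s$, and
$$s\,\partial_s\log\|r\|^2\le4,\qquad s\,\partial_s\log\det(S_++K)=2t.$$
The function $\psi(s)=s\,w(s)/h^2$ therefore satisfies
$$s\,\partial_s\log\psi\le4+2t+2k-2s=2(h-s).$$
It vanishes at $0$ and at $\infty$. Integrating the inequality $\psi'\le2w(h-s)/h^2$ gives
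$$\int\frac{ws}{h^2}\,ds\le\int\frac wh\,ds.$$
Finally, the AM–GM inequality gives $h/s^2+2s/h^2\ge3/h$. Thus
$$\int\frac{wh}{s^2}\,ds\ge3\int\frac wh\,ds-2\int\frac{ws}{h^2}\,ds\ge\int\frac wh\,ds .$$
This proves (13), hence (10) and the lemma. ∎

### C.4 Proof of Lemma 2

Fix $i$, condition on $(S_j)_{j\ne i}$, and drop the index $i$ from $m,S,W,A$. Write $R=P^{-1}$, $t=\operatorname{tr}A$ and $F(S)=\langle R\rangle$.

For every $\lambda$, the matrix $S^{-1/2}AS^{1/2}=\lambda_iS^{-1/2}RS^{-1/2}$ is symmetric and lies between $0$ and $I$. The same holds for its average. Consequently,
$$0\le\operatorname{tr}(\langle A\rangle A)\le t.\tag{14}$$

**Step 1: two exact averages.** Differentiating the determinant gives
$$\lambda_i\,\partial_{\lambda_i}\det P=t\det P,\qquad\lambda_i^2\,\partial^2_{\lambda_i}\det P=(t^2-\operatorname{tr}A^2)\det P.$$
Divide by $\lambda_i$, expand $\det P$ into monomials and integrate against $\pi$. This yields
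$$\Big\langle\frac t{\lambda_i}\Big\rangle=\sum_{\tau:\,\tau_i\ge1}p_\tau\,\tau_i\,\frac{b_i(\tau_i-1)}{b_i(\tau_i)},\qquad\Big\langle\frac{t^2-\operatorname{tr}A^2}{\lambda_i}\Big\rangle=\sum_{\tau:\,\tau_i\ge1}p_\tau\,\tau_i(\tau_i-1)\,\frac{b_i(\tau_i-1)}{b_i(\tau_i)}.\tag{15}$$
Both quantities are bounded by a constant $C$ that depends only on $m$ and $d$. Since $\operatorname{tr}(S^{-1}F)=\langle t/\lambda_i\rangle$, we also have $0\preceq F(S)\preceq CS$.

**Step 2: the divergence of $F$.** The function $F$ is rational and smooth on the positive definite cone. Let $\operatorname{Div}F$ be the trace of its derivative, viewed as a linear map on symmetric matrices. In a symmetric direction $H$, the derivative of $R$ is $AHA^\top/\lambda_i$, and the derivative of $\log\det P$ is $-\operatorname{tr}(S^{-1}AH)$. The derivative of $F$ is therefore
$$H\mapsto\big\langle AHA^\top/\lambda_i\big\rangle-\big\langle\operatorname{tr}\big(S^{-1}(A-\langle A\rangle)H\big)\,R\big\rangle .$$
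On symmetric matrices, the map $H\mapsto AHA^\top$ has trace $(t^2+\operatorname{tr}A^2)/2$. For any matrix $G$, the map $H\mapsto\operatorname{tr}(GH)R$ has trace $\operatorname{tr}(GR)$. Using $RS^{-1}=A/\lambda_i$ and then (14), we obtain
$$0\le2\operatorname{Div}F=\Big\langle\frac{t^2-\operatorname{tr}A^2+2\operatorname{tr}(\langle A\rangle A)}{\lambda_i}\Big\rangle\le\Big\langle\frac{t^2-\operatorname{tr}A^2+2t}{\lambda_i}\Big\rangle.\tag{16}$$
In particular, $\operatorname{Div}F$ is bounded.

**Step 3: integration by parts.** The density of $S$ is proportional to $\det(S)^{(m-d-2)/2}e^{-\operatorname{tr}(WS)/2}$. Apply the divergence theorem to $F$ times this density, on the convex set
$$\{S\succ0:\ \det S\ge\varepsilon,\ \operatorname{tr}S\le T\}.$$
Since $0\preceq F\preceq CS$, the flux through $\{\det S=\varepsilon\}$ vanishes as $\varepsilon\to0$ for fixed $T$. The flux through $\{\operatorname{tr}S=T\}$ decays exponentially as $T\to\infty$. We obtain the Stein–Haff identity
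$$\mathbb E\operatorname{tr}(WF)=\mathbb E\big[(m-d-2)\operatorname{tr}(S^{-1}F)+2\operatorname{Div}F\big].$$
By (15) and (16), the expression in brackets is at most
$$\Big\langle\frac{(m-d)t+t^2-\operatorname{tr}A^2}{\lambda_i}\Big\rangle=\sum_{\tau:\,\tau_i\ge1}p_\tau\,\tau_i\,(m-d+\tau_i-1)\,\frac{b_i(\tau_i-1)}{b_i(\tau_i)} .$$
By (6), this equals $\sum_\tau p_\tau\phi_i(\tau_i)$. Averaging over the other clients' data completes the proof. ∎

### C.5 Proof of Theorem 1

Apply Lemma 1 to the columns of $W_i^{1/2}$, and then apply Lemma 2:
$$\mathbb E\big[(\hat\mu-\mu)^\top W_i(\hat\mu-\mu)\big]\le\mathbb E\sum_\tau p_\tau\phi_i(\tau_i).\tag{17}$$
Summing over $i$ gives $\mathcal R(\hat\mu)\le\max_\tau\sum_i\phi_i(\tau_i)$. In particular, $\hat\mu$ is integrable. Its conditional mean given $S_1,\dots,S_n$ is $\mu$, so it is unbiased.

For $j\ge1$, put $u=m_i-d+j\ge8$. The ratio of $\phi_i(j)$ to the corresponding term of $B(2)$ is
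$$\frac{(u-1)(u-2)}{(u-\frac{13}2)(u-7)}.$$
This ratio is decreasing in $u$ and equals $28$ at $u=8$, which gives the bound $28B(2)$.

Now suppose that every $m_i\ge d+13$, so that $u\ge14$. We have
$$(u-1)(u-13)=u^2-14u+13\le u^2-\tfrac{27}2u+\tfrac{91}2=(u-\tfrac{13}2)(u-7).$$
Hence
$$\phi_i(j)\le\frac{j(m_i-2)}{m_i-d+j-13},$$
which gives $\mathcal R(\hat\mu)\le B(13)$. The right-hand side is nondecreasing in $j$ and equals $d(m_i-2)/(m_i-13)$ at $j=d$. Substituting this into (17) gives the bound for each client. ∎

### C.6 Proof of Theorem 2

Fix $\tau\in\mathcal T$. Partition the coordinates into blocks $E_1,\dots,E_n$ with $|E_i|=\tau_i$, and let $F_i$ be the complement of $E_i$.

**Step 1: a prior.** Fix $\sigma,L>0$. Draw the entries of $\mu$ and of matrices $G_i\in\mathbb R^{\tau_i\times(d-\tau_i)}$ independently from $\mathcal N(0,\sigma^2)$. Each sample of client $i$ is generated as
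$$y_{F_i}=\mu_{F_i}+L\zeta,\qquad y_{E_i}=\mu_{E_i}+G_i\zeta+\xi,$$
with fresh independent standard Gaussian vectors $\zeta$ and $\xi$. Given the parameters, $y\sim\mathcal N(\mu,\Sigma_i)$, where $\Sigma_i\succ0$ satisfies
$$e^\top\Sigma_i^{-1}e=\|e_{E_i}-G_ie_{F_i}/L\|^2+\|e_{F_i}\|^2/L^2\qquad(e\in\mathbb R^d).$$
Let $q(e)=\sum_im_i\|e_{E_i}\|^2$, so that $q(e)\ge\|e\|^2$. Let $\Delta=(\sum_im_i\|G_i\|_{\mathrm{op}}^2)^{1/2}$. By the triangle inequality,
$$e^\top\Big(\sum_iW_i\Big)e\ge(1-\Delta/L)_+^2\,q(e).\tag{18}$$

**Step 2: letting $L\to\infty$.** Observing $y$ is equivalent to observing $(y_{E_i},y_{F_i}/L)$. Given the parameters, this vector is Gaussian with mean $(\mu_{E_i},\mu_{F_i}/L)$, and its covariance is nonsingular and does not depend on $L$. By dominated convergence, the joint law of the parameters and the rescaled data converges in total variation as $L\to\infty$. In the limiting model, client $i$ observes $m_i$ independent pairs
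$$(\mu_{E_i}+G_i\zeta+\xi,\ \zeta).$$

Fix $T>0$. On the event $\{\Delta\le\sqrt L\}$, whose probability tends to one, (18) is at least $(1-L^{-1/2})^2\min\{q(e),T\}$ for $L\ge1$. The truncated loss is bounded, so convergence in total variation applies uniformly over estimators. Since the worst-case risk is at least the Bayes risk,
$$\mathcal R^*\ge\inf_{\hat\mu}\ \mathbb E_\infty\min\{q(\hat\mu-\mu),T\},$$
where $\mathbb E_\infty$ refers to the limiting model.

**Step 3: the limiting Bayes risk.** In the limiting model, each coordinate of $\mu_{E_i}$ is the intercept of a linear regression with unit noise variance. The design is $X_i=[\mathbf 1,\Xi_i]$, where $\Xi_i$ is an $m_i\times(d-\tau_i)$ standard Gaussian matrix. The posterior of $\mu$ is Gaussian, and each coordinate in $E_i$ has posterior variance
$$v_i(\sigma)=\big[(X_i^\top X_i+\sigma^{-2}I)^{-1}\big]_{11}=\Big(\min_\beta\big\{\|\mathbf 1-\Xi_i\beta\|^2+\sigma^{-2}(1+\|\beta\|^2)\big\}\Big)^{-1}.$$
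By Fact 3, the posterior mean minimizes the truncated loss. Letting $T\to\infty$ gives
$$\mathcal R^*\ge\sum_im_i\tau_i\,\mathbb Ev_i(\sigma).$$
Let $\delta_i$ be the distance from $\mathbf 1$ to the column space of $\Xi_i$. As $\sigma\to\infty$, the variance $v_i(\sigma)$ increases to $\delta_i^{-2}$. By monotone convergence,
$$\mathcal R^*\ge\sum_{i:\,\tau_i\ge1}\tau_i\,\mathbb E[m_i/\delta_i^2].$$

Put $a=d-\tau_i$. By rotation invariance, $\delta_i^2/m_i$ has law $\mathrm{Beta}\big(\frac{m_i-a}2,\frac a2\big)$ when $1\le a<m_i$. It equals $1$ when $a=0$, and it equals $0$ when $a\ge m_i$. Hence
$$\mathbb E[m_i/\delta_i^2]=\frac{m_i-2}{m_i-a-2}\qquad\text{if } m_i>a+2,$$
and the expectation is infinite if $a\ge1$ and $m_i\le a+2$.

If every $m_i\ge d+2$, maximizing over $\tau$ gives $\mathcal R^*\ge B(2)$. If $d\ge2$ and some $m_i\le d+1$, choose $\tau_i=1$ and give the other $d-1$ coordinates to another client. Then $a=d-1\ge1$ and $m_i\le a+2$, so $\mathcal R^*=\infty$. ∎

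### C.7 Proof of Corollary 1

For the lower bound, choose $\tau\in\mathcal T$ with every $\tau_i\le\lceil d/n\rceil\le d/n+1$. Then
$$B(2)\ge\frac{d(m-2)}{m-d+d/n-1}.$$

For the upper bound, consider the function $j\mapsto j/(m-d-13+j)$, with value $0$ at $j=0$. It is concave on $[0,\infty)$. Jensen's inequality and $\sum_i\tau_i=d$ give
$$B(13)\le\frac{d(m-2)}{m-d+d/n-13}.$$
The claim follows from Theorems 1 and 2. ∎
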